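# Efficient Matching of Correlated Graphs with Multi-Valued Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies polynomial-time matching of two correlated random graphs on $n$ vertices. The edge attributes have a known joint distribution, which may depend on $n$, over alphabets of polynomial size. Mutual information is known to govern exhaustive search; we give conditions for efficient matching in terms of $\chi^2$-information. First, exact matching is possible in polynomial time whenever the $\chi^2$-information, with likelihood ratios truncated at $n^{1-\epsilon}$, is bounded away from zero. Second, when the likelihood ratios are at most $n\exp(-(\log\log n)^3)$, it suffices that the $\chi^2$-information exceed $1/\mathrm e$ by a fixed margin. More precisely, it suffices that a tree growth rate $\gamma$ exceed $1$ by a fixed margin. Both results allow the maximal correlation between attributes to vanish. We also prove converses for low-degree tests of correlation. In particular, $\gamma=1$ is the threshold for such tests when the mutual information is $n^{-1+o(1)}$ and the likelihood ratios are also bounded away from zero.

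## I. Introduction

Edges in social, biological and communication networks often carry attributes, such as types, weights or time stamps. In graph matching, an agent observes two correlated networks on one population and must recover the correspondence between their vertices. For applications and for privacy alike, one needs to know when this is possible and when it can be done efficiently.

Shirani, Garg and Erkip [1], [2] studied the first question for multi-valued edges. For distributions bounded away from zero, their typicality algorithm matches almost all vertices if $I(X;Y)=\omega(\log n/n)$, where $(X,Y)$ is the pair of attributes of an edge. It searches over all labelings. Sharp information limits for binary and Gaussian edges appear in [3]–[5].

Efficient algorithms have been developed for binary and Gaussian edges [6]–[13]. Tree statistics succeed when the squared correlation exceeds Otter's constant $\alpha\approx0.338$ [9]–[11]. Ding and Li showed that any constant correlation suffices for Gaussian weights and for graphs of polynomial degree [12], [13]. Low-degree lower bounds were obtained for binary edges in [14], and testing with general weights was studied in [15]. To our knowledge, all earlier polynomial-time guarantees for two unseeded graphs with i.i.d. edge pairs require non-vanishing edge correlation. Over a large alphabet, however, the dependence can be spread over many directions, each with vanishing correlation.

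We treat general distributions. The distribution is known to the algorithm, and the alphabets have polynomial size. Let $L$ be the ratio of the joint distribution to the product of its marginals.

- If the $\chi^2$-information truncated at $n^{1-\epsilon}$ is bounded away from zero, exact matching takes polynomial time (Theorem 2).
- If $L\le n\exp(-(\log\log n)^3)$, exact matching takes polynomial time when $\gamma\ge1+\delta$ (Theorem 3). Here $\gamma$ is an explicit growth rate with $\mathrm e\chi^2\le\gamma\le\chi^2/\alpha$.
- Tests of degree at most $1/(6\chi^2)$ fail to strongly separate correlated from independent graphs. If $I(X;Y)=n^{-1+o(1)}$, $L$ is bounded away from zero and $\gamma\le1-\delta$, tests of growing degree fail as well (Theorem 4).

For binary edges these statements essentially recover known results, and [10] reaches sparser graphs than Theorem 3 does. The new case is that of growing alphabets. There, efficient matching can succeed with vanishing correlation and with $I(X;Y)=n^{-1+o(1)}$, and Otter's constant is replaced by $1/\mathrm e$. The converse concerns low-degree tests and is not a lower bound for all algorithms.

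Several ingredients come from earlier work. Signed tree counts and their evaluation by color coding are from [10], [16], [17]. Enumeration of seeds is used in [12], [13], [18], [19], and paths with periodic attachments to seeds resemble the caterpillars of [20]. The constant $1/\mathrm e$ also arises for planted clique [21]. Our main tool is a moment bound of order $\log n$ that does not depend on the alphabet. It allows trees with only $O(\log\log n)$ edges and yields both algorithms. For the converse, we replace the conditioning of [14] by a signed reweighting, in the spirit of the dual certificates of [22].

Section II formulates the problem. Section III states the concentration bound, and Section IV applies it to matching. Section V gives the converse, and Section VI concludes. The proofs are collected in the Appendix.

## II. Problem Formulation

Logarithms are natural. Let $P=P_n$ be a distribution on $\mathcal X\times\mathcal Y$, where $|\mathcal X|,|\mathcal Y|\le n^{O(1)}$ and the marginals $P_X,P_Y$ have full support. Put $Q=P_XP_Y$ and $L=P/Q$, and assume $P\ne Q$.

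**Definition 1.** A *correlated pair of marked graphs* consists of a uniform permutation $\pi$ of $[n]$ and arrays $\mathbf X,\mathbf Y$ indexed by the edges of the complete graph on $[n]$. Given $\pi$, the pairs $(X_e,Y_{\pi(e)})$ are i.i.d. with law $P$. An algorithm achieves *exact matching* if, given $\mathbf X$, $\mathbf Y$ and the table of $P$, it outputs $\pi$ with probability $1-o(1)$.

This is the model of [1], with a stronger success criterion. Arithmetic operations and random draws have unit cost.

**Definition 2.** The *$\chi^2$-information* and its truncation at level $b\ge1$ are
$$\chi^2=\mathbb E_Q(L-1)^2,\qquad \chi_b^2=\mathbb E_Q\big[(L-1)\min(L-1,b)\big].$$
We also write $\bar\chi^2=\mathbb E_Q[(L-1)^2/L]$ and $\mathsf H^2=\mathbb E_Q(\sqrt L-1)^2$.

If $L\le b+1$ then $\chi_b^2=\chi^2$. This holds, for instance, if $\min_xP_X(x)\ge1/b$.

Take the singular value decomposition
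$$L(x,y)-1=\sum_c\rho_c\,\phi_c(x)\psi_c(y),\qquad 1\ge\rho_1\ge\rho_2\ge\dots>0. \tag{1}$$
The $\phi_c$ are centered and orthonormal under $P_X$, and the $\psi_c$ under $P_Y$. Then $\chi^2=\sum_c\rho_c^2$, and $\rho_1$ is the maximal correlation. We call the indices $c$ *colors*. A graph whose edges $e$ have colors $c(e)$ has *weight* $\prod_e\rho_{c(e)}^2$.

**Definition 3.** Let $R_j$ be the total weight of all isomorphism classes of rooted, edge-colored trees with $j$ edges. The *tree growth rate* of $P$ is $\gamma=\limsup_jR_j^{1/j}$.

We use Otter's theorem [23] that the number of unlabeled rooted trees with $j$ edges is $\alpha^{-j+o(j)}$.

**Proposition 1.** For every $P$:

i) $\max(\mathrm e\chi^2,\ \rho_1^2/\alpha)\le\gamma\le\min(\mathrm e\chi^2+\rho_1^2,\ \chi^2/\alpha)$.

ii) $R_j\le18\gamma^j$ for all $j$.

iii) For every integer $s\ge1$ there is $j\in[s,2s)$ with $R_j\ge\gamma^j/(8s^2)$.

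Thus $\gamma=\chi^2/\alpha$ for binary edges, while $\gamma=\mathrm e\chi^2+o(1)$ when $\rho_1\to0$.

**Example 1.** Let $X$ be uniform on $q$ symbols. Let $Y=X$ with probability $p$, and otherwise let $Y$ be a fresh uniform symbol. All $q-1$ singular values equal $p$. If $p\to0$ and $q=\lfloor c/p^2\rfloor$ for a constant $c>0$, then
$$\chi^2\to c,\qquad \gamma\to\mathrm ec,\qquad \max L=O(1/p),$$
$$\bar\chi^2\le\frac p{1-p},\qquad \mathsf H^2=\Theta(p),\qquad I(X;Y)=\Theta\big(p\log\tfrac1p\big).$$

## III. Concentration of Tree Scores

Our algorithms score a pair of vertices by comparing small trees rooted at them. This section gives conditions under which the score separates correct from incorrect pairs.

Let $Z,Z'$ be i.i.d. on a finite set $\Omega$. A *kernel* is a function $K:\Omega^2\to\mathbb R$. Write
$$K^{\top}(z,z')=K(z',z),\qquad \|K\|_2^2=\mathbb EK(Z,Z')^2,\qquad (K_1K_2)(z,z')=\mathbb E[K_1(z,Z)K_2(Z,z')].$$

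**Definition 4.** Let $A,B,\kappa\ge1$. A kernel $K$ is *$(A,B)$-bounded* if $|K|\le B$ and each of
$$\max_z\mathbb E|K(z,Z)|,\quad \max_z\mathbb E|K(Z,z)|,\quad \|K\|_2,\quad \mathbb E|K(Z,Z)|$$
is at most $A$. A kernel $h$ is *$(A,B,\kappa)$-regular* if:

- $\mathbb Eh(z,Z)=\mathbb Eh(Z,z)=0$ for all $z$;
- $\kappa^{-j}K$ is $(A,B)$-bounded for every product $K$ of $j\ge1$ factors from $\{h,h^\top\}$.

Let $V$ be a set of $N$ vertices, with $n/2\le N\le n$. Attach i.i.d. variables $Z_e$ to the edges of the complete graph on $V$. Independently, attach i.i.d. variables $Z_u$ to its vertices. Let $h$ be a kernel for the edge variables and $g$ a kernel for the vertex variables.

**Definition 5.** A *template family* $\mathcal T$ is a set of non-isomorphic rooted trees with $\ell$ edges and root degree one, together with a set of positive depths. Vertices at these depths are *marked*, and each tree has the same number $d$ of marked vertices. A *copy of $T$ at $i$* is a tree in the complete graph on $V$, rooted at $i$ and isomorphic to $T$.

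Put $\beta=(\ell+d)/\ell$. Consider any collection of copies at $i$ or $a$, where $i,a\in V$. Let $v$ be the number of their vertices outside $\{i,a\}$. Let $\nu$ be the number of their distinct edges plus the number of distinct vertices marked in some copy. The family is *balanced* if $\nu\ge\beta v$ always holds.

The number of copies of $T$ at $i$ is $c_T=(N-1)\cdots(N-\ell)/|\mathrm{Aut}\,T|$. For copies $F,F'$ of $T$, average over the rooted isomorphisms $\sigma:F\to F'$ to define
$$\Psi(F,F')=\frac1{|\mathrm{Aut}\,T|}\sum_{\sigma}\ \prod_{e\in F}h(Z_e,Z_{\sigma(e)})\prod_{u\in F\text{ marked}}g(Z_u,Z_{\sigma(u)}).$$
The *tree score* of $(i,a)$ is
$$S(i,a)=\sum_{T\in\mathcal T}\frac1{c_T}\sum_{F\text{ at }i}\ \sum_{F'\text{ at }a}\Psi(F,F').$$
Let $w_T=\mathbb E\Psi(F,F)$ and $W=\sum_Tw_T$. Let $s_T^2=\mathbb E\Psi(F,F')^2$ for vertex-disjoint $F,F'$.

**Theorem 1.** Let $\mathcal T$ be balanced with $\ell=O(\log\log n)$, and let $h,g$ be $(A,B,\kappa)$-regular. Suppose that $s_T^2\le w_T$ for all $T$, and that
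$$W\ge\kappa^{\ell+d}\log^6n,\qquad N\ge B^\beta(A\log n)^{9\ell}. \tag{2}$$
Then the following hold with probability $1-o(1)$.

i) $|S(i,a)-W\mathbf 1\{i=a\}|\le W/4$ for all $i,a$.

ii) A randomized procedure approximates all scores within $W/8$, using $n^{4+o(1)}$ operations and kernel evaluations. It never compares a vertex of $F$ with a vertex of $F'$.

## IV. The Tree Score Matching Strategy

Put $Z_e=(X_e,Y_{\pi(e)})$. A function $h(x,y)$ defines the kernel $\big((x,y),(x',y')\big)\mapsto h(x,y')$. With such kernels, $F$ reads only the first graph and $F'$ reads only the second. Hence the scores can be computed without knowing $\pi$. The strategy matches two vertices when their approximate score exceeds $W/2$.

The first version guesses the partners of $t$ seed vertices. The edges from a vertex $u$ to the seeds form $Z_u$. The only template is a path with periodic marks. Each guess produces at most one candidate permutation, and the algorithm returns the candidate $\sigma$ that maximizes
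$$\Lambda(\sigma)=\prod_eL(X_e,Y_{\sigma(e)}).$$

**Theorem 2.** Fix $\epsilon\in(0,1)$, and let $\exp(-\sqrt{\log n})\le\delta_n\le1$. If
$$\chi^2_{n^{1-\epsilon}}(P_n)\ge\delta_n,$$
then exact matching is achievable in time $n^{O(t)}$, where $t=\lceil6(3/\delta_n)^{\lceil1/\epsilon\rceil+1}\rceil$. In particular, the time is polynomial if $\delta_n$ is constant.

The second version has no seeds. It uses $h=L-1$ and all templates of a given size.

**Theorem 3.** Fix $\delta\in(0,1)$. If
$$\max L\le n\exp\big(-(\log\log n)^3\big)\qquad\text{and}\qquad\gamma(P_n)\ge1+\delta,$$
then exact matching is achievable in time $n^{4+o(1)}$, after polynomial-time preprocessing of $P_n$. The condition on $\gamma$ holds whenever $\chi^2\ge(1+\delta)/\mathrm e$.

**Remark 1.** In Example 1, take $p=n^{-a}$ with $0<a<1$. Theorem 2 gives a polynomial-time algorithm for every $c>0$. The mutual information is only $\Theta(n^{-a}\log n)$, and no real functions of the two attributes have correlation above $n^{-a}$.

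## V. A Converse for Low-Degree Tests

Let $\mathbb P$ be the law of the correlated pair. Let $\mathbb Q$ be the law of two independent graphs with the same marginals.

**Definition 6.** A function $f(\mathbf X,\mathbf Y)$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ attributes; see [24]. It *strongly separates* the two laws if
$$\mathrm{sd}_{\mathbb P}(f)+\mathrm{sd}_{\mathbb Q}(f)=o\big(|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\big),$$
where sd denotes standard deviation.

**Theorem 4.** Let $f$ have degree at most $D$.

i) If $D\le1/(6\chi^2)$, then $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le5\sqrt{\chi^2}\ \mathrm{sd}_{\mathbb Q}(f)$.

ii) Fix $\delta\in(0,1)$ and put $\lambda=\max(1,n\bar\chi^2)$. If $\gamma(P_n)\le1-\delta$ and $\log(2\lambda)\log(2D)=o(\log n)$, then
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le O_\delta(1)\,\mathrm{sd}_{\mathbb Q}(f)+o(1)\,\mathrm{sd}_{\mathbb P}(f).$$

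In neither case does $f$ strongly separate the two laws.

If $L\ge c_0>0$, then $\bar\chi^2\le(1+c_0^{-1/2})^2\mathsf H^2$, and $\mathsf H^2\le I(X;Y)$ always holds. So part ii) applies with some $D\to\infty$ whenever $c_0$ is constant and $I(X;Y)=n^{-1+o(1)}$.

**Remark 2.** When $n\mathsf H^2=\omega(\log n)$, an exact matching algorithm yields a test with vanishing errors: declare correlation if its output satisfies $\Lambda(\hat\pi)>n\cdot n!$. Under $\mathbb Q$, Markov's inequality and a union bound give error at most $1/n$. Under $\mathbb P$, Markov's inequality for $\Lambda(\pi)^{-1/2}$ gives
$$\mathbb P\big(\Lambda(\pi)\le n\cdot n!\big)\le(n\cdot n!)^{1/2}(1-\mathsf H^2/2)^{\binom n2}=o(1).$$
Theorem 4 is therefore evidence that matching is hard, in the usual low-degree sense.

**Example 2.** In Example 1, let $np=\exp((\log n)^{1/3})$. Maximum likelihood achieves exact matching for every $c>0$, by Lemma 3 below. For $c>1/\mathrm e$, Theorem 3 achieves it in polynomial time. For $c<1/\mathrm e$, no function of degree $\exp(o((\log n)^{2/3}))$ strongly separates $\mathbb P$ from $\mathbb Q$.

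## VI. Conclusion

We have given polynomial-time matching algorithms for known edge distributions over alphabets of polynomial size. Any constant amount of $\chi^2$-information suffices if it survives truncation at $n^{1-\epsilon}$. Closer to the information limit, and under the stated bounds on $L$, the algorithm and the low-degree converse meet at $\gamma=1$. Distributions whose information lies mainly in likelihood ratios above $n\exp(-(\log\log n)^3)$ are not characterized here.

## Appendix

### A. Proof of Proposition 1

Let $R(z)=\sum_jR_jz^j$. A *branch* is a colored edge from the root with a rooted colored tree below it. A rooted tree is a multiset of branches. If $x_\tau$ is the weight of branch $\tau$ multiplied by $z^{|\tau|}$, where $|\tau|$ counts its edges, then
$$R(z)=\prod_\tau(1-x_\tau)^{-1},\qquad\sum_\tau x_\tau=z\chi^2R(z). \tag{3}$$

**i)** The coloring classes of a tree $T$ with $j$ edges have total weight at most $\chi^{2j}$, and at least $\max(\rho_1^{2j},\chi^{2j}/|\mathrm{Aut}\,T|)$. Otter's theorem gives the two bounds involving $\alpha$. Cayley's formula gives $\sum_T1/|\mathrm{Aut}\,T|=(j+1)^j/(j+1)!$, so $\gamma\ge\mathrm e\chi^2$.

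Now take $z=1/(\mathrm e\chi^2+\rho_1^2)$, so that every $x_\tau\le\rho_1^2z<1$. Let $R^{(r)}$ be the series restricted to trees of depth at most $r$. As in (3),
$$\log R^{(r)}\le\frac{z\chi^2R^{(r-1)}}{1-\rho_1^2z}=\frac{R^{(r-1)}}{\mathrm e}.$$
Since $R^{(0)}=1$, induction gives $R(z)\le\mathrm e$. Hence $\gamma\le1/z$.

**ii)** For $0<z<1/\gamma$, (3) gives $R\ge\exp(z\chi^2R)\ge(z\chi^2R)^2/2$. So $R(z)\le2/(z\chi^2)^2$. Let $z\uparrow1/\gamma$ and use $\gamma\le3\chi^2$ to obtain $R(1/\gamma)\le18$.

**iii)** In a tree with at least $s$ edges, take a deepest vertex with at least $s$ edges below it. Each of its branches has at most $s$ edges, so some of them form a piece with between $s$ and $2s-1$ edges. Remove this piece, and repeat until fewer than $s$ edges remain.

Each piece hangs from a later piece or from the remainder. With $r$ pieces, this relation is described by one of at most $4^r$ plane trees, and each piece has at most $2s$ possible attachment vertices. Therefore
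$$R(z)\le\Big(\sum_{j<s}R_jz^j\Big)\sum_{r\ge0}\Big(8s\sum_{s\le j<2s}R_jz^j\Big)^r.$$
The left side is infinite for $z>1/\gamma$. Letting $z\downarrow1/\gamma$ gives $\sum_{s\le j<2s}R_j\gamma^{-j}\ge1/(8s)$, which proves the claim. ∎

### B. Proof of Theorem 1

**Lemma 1.** Consider a multigraph with $\nu$ nodes, $r$ links and minimum degree at least two, where a loop counts twice. Put independent variables on its nodes and $(A,B)$-bounded kernels on its links. Then the product of the kernels has expected absolute value at most $A^\nu B^{r-\nu}$.

*Proof.* In each component, choose a connected spanning subgraph with exactly one cycle. Bound the $r-\nu$ other links by $B$. Integrate out leaves one at a time, each at cost $A$. A remaining loop costs at most $A$. A remaining cycle of length $j\ge2$ costs
$$\operatorname{tr}(|K_1|\cdots|K_j|)\le\prod_{s}\|K_s\|_2\le A^j,$$
where absolute values are taken entrywise. ∎

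Fix $i,a$. Let $k$ be the least even integer with $k\ge\log n$, and put $\eta=4k^2/\log^3n=o(1)$. Throughout, $n$ is large.

A *term* is a triple $(T,F,F')$ in the sum defining $S(i,a)$. It is *diagonal* if $F=F'$ as rooted trees, which requires $i=a$. Within a tuple of terms, a term is *free* if it is diagonal and shares no non-root vertex with another term. A free term is independent of the others. Define
$$M_m=\sum_{\substack{m\text{-tuples with}\\ \text{no free term}}}\ \prod_{r=1}^mc_{T_r}^{-1}\ \Big|\mathbb E\prod_{r=1}^m\Psi(F_r,F_r')\Big|,\qquad M_0=1.$$
Steps 1–3 prove that
$$M_m\le(\eta W)^m\qquad(m\le k). \tag{4}$$

**Step 1: Integrating out twins.** The kernels are centered in each argument. So a tuple contributes only if each edge that occurs lies in at least two of its $2m$ copies. Likewise, each marked vertex must be marked in at least two copies. We consider only such tuples.

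Call two of the $2m$ copies *twins* if they are identical and their non-root vertices lie neither in $\{i,a\}$ nor in a third copy. Join each copy to the other copy in its term, and also to its twin if it has one. This divides the terms into closed cycles and open chains. All terms of one cycle or chain have the same template. There are at most $(2k)^{2m}$ possible twin relations. Fix one of them.

A closed cycle has $j\ge2$ terms, since no term is free. Its variables are independent of all others. Its expectation is a trace of $j$ kernels of norm $s_T$, and so has absolute value at most $s_T^j$. The $j$ twin pairs have at most $c_T^j$ placements, which cancels the normalization $c_T^{-j}$. After summing over templates, the cycle contributes at most
$$\sum_Ts_T^j\le W^{j/2}.$$

An open chain with $j$ terms has $j-1$ twin pairs and two end copies $F,F''$ without twins. Integrate out the variables of the twins. The result is an average, over isomorphisms $\sigma:F\to F''$, of expressions
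$$\prod_{e\in F}K(Z_e,Z_{\sigma(e)})\prod_{u\in F\text{ marked}}K'(Z_u,Z_{\sigma(u)}).$$
Here $K$ is a product of $j$ factors from $\{h,h^\top\}$, and $K'$ is a product of $j$ factors from $\{g,g^\top\}$. The result does not depend on where the twins are placed. Summing over their placements leaves a normalization of at most $c_T^{-1}$.

Suppose there are $z$ open chains, containing $m'$ terms in total. Call their $2z$ end copies the *core*.

**Step 2: The core has few vertices.** Define $v,\nu$ for the core as in Definition 5, and put $\Delta=z\ell-v$. Each core vertex $u\notin\{i,a\}$ lies in $n_u\ge2$ core copies. Let $b_0$ count the occurrences of $i$ or $a$ as a non-root vertex of a core copy. Then $2z\ell=\sum_un_u+b_0$, so
$$2\Delta=\sum_u(n_u-2)+b_0.$$

We claim that every core copy $F$ contributes to $b_0$ or contains a vertex with $n_u\ge3$. Suppose not. Then each non-root vertex of $F$ lies in exactly one other copy, which must contain all edges of $F$ at that vertex. The root has degree one, so the non-root vertices of $F$ induce a connected graph. This other copy is therefore the same for all of them. It contains all $\ell$ edges of $F$, and it has the same root. So it is a twin of $F$, a contradiction.

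It follows that
$$2z\le b_0+\sum_{u:\,n_u\ge3}n_u\le6\Delta,$$
that is, $\Delta\ge z/3$.

**Step 3: Summing over cores.** For each choice of isomorphisms, the core expectation involves $\nu$ variables and $z(\ell+d)$ links. Balance gives $z(\ell+d)-\nu\le\beta\Delta$. Also $\nu\le z(\ell+d)\le2z\ell$. By regularity and Lemma 1, the absolute expectation is at most
$$\kappa^{(\ell+d)m'}A^{2z\ell}B^{\beta\Delta}.$$

There are at most $4^{\ell z}$ choices of templates. The $2z\ell$ non-root positions have at most $(2k\ell+2)^{2z\ell}$ patterns of coincidence with one another and with $i,a$. Each pattern has at most $N^v$ realizations. Finally, $c_T^{-1}\le(2\ell/N)^\ell$. Since $B^\beta\le N$ and $\Delta\ge z/3$, the cores contribute at most
$$\kappa^{(\ell+d)m'}\Big[\big(8\ell(2k\ell+2)^2A^2\big)^\ell\,(B^\beta/N)^{1/3}\Big]^z.$$
We have $8\ell(2k\ell+2)^2A^2\le(A\log n)^3$, so the bracket is at most one by (2). Thus
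$$M_m\le\big[4k^2\max(\sqrt W,\kappa^{\ell+d})\big]^m\le(\eta W)^m,$$
which is (4).

**Step 4: Concentration.** We have
$$S(i,a)-W\mathbf 1\{i=a\}=\sum_{(T,F,F')}c_T^{-1}\big(\Psi(F,F')-w_T\mathbf 1\{F=F'\}\big).$$
In the $k$th moment, tuples with a free term contribute zero. For each other tuple, expand the product. Let $J$ be the set of terms replaced by $-w_T$. Let $J'$ be the set of terms that are free once $J$ is removed. Each term of $J'$ contributes $w_T$, and the tuple outside $J\cup J'$ has no free term.

Fix $J$, $J'$ and the terms outside them, and put $j=|J\cup J'|$. The weights $w_T/(c_TW)$ define a probability distribution on diagonal terms. Under it, the non-root vertices form a uniform $\ell$-subset of $V\setminus\{i\}$. Hence the sum over the terms in $J\cup J'$ is at most $W^j$ times the probability that each of $j$ independent such terms meets another term outside the root.

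On this event, two-color a spanning forest of the intersection graph of all $k$ terms. This gives a set of at least $j/2$ of the random terms, each of which meets a term outside the set. Condition on the terms outside the set, and take a union bound over sets. The probability is at most
$$2^j\Big(\frac{2k\ell^2}{N-1}\Big)^{j/2}\le\eta^j.$$

There are at most $3^k$ choices of $(J,J')$. By (4), the $k$th moment is at most $(3\eta W)^k$. So the deviation exceeds $W/4$ with probability at most $(12\eta)^k\le n^{-4}$. A union bound proves i).

**Step 5: Computation.** Choose two independent uniform maps $V\to[\ell+1]$, which assign *tags* for $F$ and for $F'$ respectively. A copy has distinct tags with probability
$$p_0=\frac{(\ell+1)!}{(\ell+1)^{\ell+1}}\ge\mathrm e^{-\ell-1}.$$
Let $\tilde S(i,a)$ be $p_0^{-2}$ times the score restricted to terms in which both copies have distinct tags. Given the data, its mean is $S(i,a)$.

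The sum of $\Psi$ over pairs of copies equals $|\mathrm{Aut}\,T|^{-2}$ times the sum of kernel products over pairs of embeddings. Distinct tags force injectivity, so the restricted sum can be computed by dynamic programming along $T$. A state records the two images of the current template vertex and the two sets of tags used. Attaching a branch requires a sum over the two images of the child and over disjoint tag sets. All values $\tilde S(i,a)$ therefore cost $n^42^{O(\ell)}$ operations.

The tags are independent of the data. Separating the free terms and using (4) gives
$$\mathbb E\tilde S^k\le p_0^{-2k}\sum_j\binom kjW^jM_{k-j}\le(2W/p_0^2)^k.$$
By Jensen's and Markov's inequalities,
$$\mathbb E[\tilde S^2\mid\text{data}]\le(2\mathrm e^4W/p_0^2)^2$$
except with probability $n^{-4}$. For such data, the average of $O(p_0^{-4})$ independent runs is within $W/8$ of $S(i,a)$ with probability at least $3/4$. The median of $O(\log n)$ such averages fails with probability at most $n^{-4}$. Since $2^{O(\ell)}$ is polylogarithmic in $n$, this proves ii). ∎

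### C. Proof of Theorem 2

**Lemma 2.** Let $b\ge1$ and $0<\mu\le\chi_b^2(P)$.

i) There is a function $h(x,y)$, computable in time polynomial in the table size, with $\mathbb E_Ph=\mu$ and $\mathbb E_Qh^2\le\mu$, whose kernel is $(\mu+4,\,b+2,\,3)$-regular.

ii) $\chi^2_{t(b+2)}(P^{\otimes t})\ge t\chi_b^2(P)/2$.

*Proof.* Put $f=\min(L-1,b)$. Let $f_1(x)$, $f_2(y)$ and $f_0$ be its row, column and overall means under $Q$. All three lie in $[-1,0]$. The function $\bar f=f-f_1-f_2+f_0$ is centered in each argument, and
$$-2\le\bar f\le b+2,\qquad\mathbb E_P\bar f=\chi_b^2,\qquad\mathbb E_Q\bar f^2\le\mathbb E_Qf^2\le\chi_b^2.$$
Since $f+1\ge0$ has row means at most one, $\mathbb E|f(x,Y)-f_1(x)|\le2$. So $\mathbb E|\bar f(x,Y)|\le3$ for every $x$, and likewise for columns.

Take $h=\mu\bar f/\chi_b^2$. By Schur's test, its kernel has operator norm at most $3$. A product $K$ of $j$ factors therefore has absolute row and column means at most $3^j$, and
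$$|K|\le(b+2)3^{j-1},\qquad\|K\|_2\le\sqrt\mu\,3^{j-1}.$$
For $j=1$, the bound $h\ge-2$ gives $\mathbb E|K(Z,Z)|=\mathbb E_P|h|\le\mu+4$. For $j\ge2$, split off one factor and apply Cauchy–Schwarz to get $\mathbb E|K(Z,Z)|\le\mu3^{j-2}$. This proves i).

For ii), let $u+1$ be the likelihood ratio of $P^{\otimes t}$. Put $G=\sum_{s=1}^t\bar f(x_s,y_s)$, so that $G\le b':=t(b+2)$. Pointwise, $u\min(u,b')\ge uG-G^2/2$. Under $Q^{\otimes t}$ we have $\mathbb E[uG]=t\chi_b^2$ and $\mathbb EG^2\le t\chi_b^2$. ∎

The next lemma uses the cycle bound of [25].

**Lemma 3.** If $n\mathsf H^2=\omega(\log n)$, then $\pi$ is the unique maximizer of $\Lambda$ with probability $1-o(1)$. Moreover, $\mathsf H^2\ge\chi_b^2/(4(b+1))$.

*Proof.* Let $G$ be the matrix with entries $\sqrt{P(x,y)}$, and let $\zeta$ be its largest singular value. The corresponding singular vectors can be taken nonnegative. They are then the square roots of distributions $Q_1,Q_2$. Writing $\mathsf H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, we get $\zeta=1-\mathsf H(P,Q_1Q_2)^2/2$. The triangle and data processing inequalities give
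$$\mathsf H\le\mathsf H(P,Q_1Q_2)+\mathsf H(Q_1,P_X)+\mathsf H(Q_2,P_Y)\le3\mathsf H(P,Q_1Q_2).$$
Hence $\zeta\le\exp(-\mathsf H^2/18)$.

Condition on $\pi$. For any $\sigma$,
$$\Pr\big(\Lambda(\sigma)\ge\Lambda(\pi)\big)\le\mathbb E\sqrt{\Lambda(\sigma)/\Lambda(\pi)}.$$
The right side factors over the cycles of $\pi^{-1}\sigma$ acting on edges. Since $\operatorname{tr}GG^\top=1$, a cycle of length $j\ge2$ contributes $\operatorname{tr}(GG^\top)^j\le\zeta^{2(j-1)}\le\zeta^j$. Moving $r$ vertices moves at least $r(n-2)/2$ edges. The error probability is thus at most
$$\sum_{r\ge2}n^r\exp\big(-r(n-2)\mathsf H^2/36\big)=o(1).$$
The last claim follows from the pointwise bound $(L-1)\min(L-1,b)\le4(b+1)(\sqrt L-1)^2$. ∎

We now prove the theorem. Write $\delta=\delta_n$ and set
$$b=n^{1-\epsilon},\qquad r=\lceil1/\epsilon\rceil,\qquad d=\lceil6\log\log n\rceil,\qquad\ell=rd.$$
Fix $t$ seed vertices in the first graph, and consider the correct guess of their partners. Let $V$ consist of the other $N=n-t$ vertices; note that $t=\exp(O(\sqrt{\log n}))$. The variables $Z_u$ have law $P^{\otimes t}$. They are independent of one another and of the edges within $V$.

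By Lemma 2, choose $h$ for $P$ with mean $\delta$, and $g$ for $P^{\otimes t}$ with mean $t\delta/2$. Both kernels are $(A,B,3)$-regular, where $A=t+4$ and $B=t(b+2)+2$. The template is a path of length $\ell$, rooted at one end and marked at depths $r,2r,\dots,\ell$. Thus $\beta=1+1/r\le1+\epsilon$.

To check balance, add the copies one at a time, treating $i$ and $a$ as already present. Split the new vertices of each path into maximal runs, and consider a run of $s$ vertices.

- If it stops before the end of the path, it adds $s+1$ edges and at least $\lfloor s/r\rfloor$ marked vertices.
- If it reaches the end, it adds $s$ edges and $\lceil s/r\rceil$ marked vertices.

In both cases $\nu$ increases by at least $\beta s$.

By independence and the choice of $t$ and $d$,
$$s_T^2\le W=(t\delta^{r+1}/2)^d,\qquad W\ge3^{(r+2)d}\ge3^{\ell+d}\log^6n.$$
Also $B^\beta(A\log n)^{9\ell}\le n^{1-\epsilon^2+o(1)}$. So Theorem 1 applies, and the correct guess produces $\pi$ with probability $1-o(1)$.

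By Lemma 3, $n\mathsf H^2\ge n^{\epsilon-o(1)}$, so $\pi$ beats every other candidate with probability $1-o(1)$. There are at most $n^t$ guesses, and the table of $P^{\otimes t}$ has size $n^{O(t)}$. This gives the running time. ∎

### D. Proof of Theorem 3

If $\chi^2>1$, independently resample each attribute of $\mathbf Y$ from $P_Y$ with probability $1-1/\sqrt{\chi^2}$. This divides $L-1$ by $\sqrt{\chi^2}$. The new distribution has $\chi^2=1$ and $\gamma\ge\mathrm e$, and it obeys the same bound on $L$. We may therefore assume $\chi^2\le1$. Proposition 1 also gives $\chi^2\ge\alpha$.

Take $h=L-1$ and $B=\max L$. The kernel of $L$ is nonnegative, with all row and column means equal to one. Hence any product $K$ of factors $h,h^\top$ equals $M-1$, where $M$ has the same properties and $M\le B$. So $|K|\le B$, and its absolute row and column means are at most $2$.

Since $\|h\|_2\le1$, we have $\|K\|_2\le1$. With at least two factors, Cauchy–Schwarz gives $\mathbb E|K(Z,Z)|\le1$. With one factor, $\mathbb E_P|h|\le\chi^2+2\le3$. Thus $h$ is $(3,B,1)$-regular.

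Let $\mathcal T$ contain all rooted trees with $\ell$ edges and root degree one, with no marks. Here $\beta=1$. Balance holds because every vertex in a union of copies is connected to $i$ or $a$.

Substituting (1) and using orthonormality gives
$$w_T=s_T^2=\frac1{|\mathrm{Aut}\,T|}\sum_{\sigma\in\mathrm{Aut}\,T}\ \sum_{c:\ c\circ\sigma=c}\ \prod_{e\in T}\rho_{c(e)}^2. \tag{5}$$
By Burnside's lemma, this is the total weight of the coloring classes of $T$. Hence $W=\chi^2R_{\ell-1}$. The inner sum in (5) is a product of power sums $\sum_c\rho_c^{2j}$, so it can be computed from matrix traces.

Apply Proposition 1 iii) with $s=\lceil7\log\log n/\log(1+\delta)\rceil$, and set $\ell=j+1$. Then $\ell=O(\log\log n)$ and $W\ge\log^6n$ for large $n$. Finally,
$$(3\log n)^{9\ell}=\exp\big(O((\log\log n)^2)\big)\le n/B.$$
Theorem 1 with $N=n$ completes the proof. ∎

### E. Proof of Theorem 4

Extend $\{1,\phi_c\}$ and $\{1,\psi_c\}$ to orthonormal bases, assigning singular value zero to the added functions. For colored edge sets $H_1,H_2$, put
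$$\Phi_{H_1,H_2}=\prod_{e\in H_1}\phi_{c(e)}(X_e)\prod_{e\in H_2}\psi_{c(e)}(Y_e).$$
Those with $|H_1|+|H_2|\le D$ form an orthonormal basis, under $\mathbb Q$, of the functions of degree at most $D$. Moreover,
$$\mathbb E_{\mathbb P}[\Phi_{H_1,H_2}\mid\pi]=\mathbf 1\{\pi(H_1)=H_2\text{ as colored sets}\}\prod_{e\in H_1}\rho_{c(e)}.$$
An isomorphism class with $N_H$ copies gives $N_H^2$ pairs, each matched by $\pi$ with probability $1/N_H$. Thus, as in [14], [16],
$$\sum_{H_1,H_2\cong H}(\mathbb E_{\mathbb P}\Phi_{H_1,H_2})^2=\text{weight of }H. \tag{6}$$

**i)** There are at most $\binom{2m^2}{m}\le(6m)^m$ unlabeled graphs with $m$ edges and no isolated vertices. The coloring classes of each have total weight at most $\chi^{2m}$. For $m\le D/2$ we have $6m\chi^2\le1/2$. So the sum of (6) over nonempty classes is at most
$$\sum_{m\ge1}6m\chi^2\,2^{1-m}=24\chi^2.$$
Cauchy–Schwarz gives the claim.

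**ii)** The hypothesis forces $\bar\chi^2<\infty$, so $L>0$. Put $\theta=8\log(30\lambda)/\log n$. Then $\theta\to0$ and $\theta\log(D+1)\to0$. Also $D\le\sqrt n$ for large $n$.

For an edge set $H$ with $v(H)$ incident vertices, let
$$\omega(H)=|H|-(1+\theta)v(H).$$
Call $H$ *sparse* if $\omega(H')\le0$ for all $H'\subseteq H$. We construct a reweighting that removes all non-sparse graphs from (6). Define
$$\xi_e=1-\frac1{L(X_e,Y_{\pi(e)})},\qquad u_H=\sum_{H'\subseteq H}(-1)^{|H\setminus H'|}\mathbf 1\{H'\text{ sparse}\},$$
$$U=\sum_{|H|\le D}u_H\prod_{e\in H}\xi_e.$$
Given $\pi$, the $\xi_e$ are independent and centered, with variance $\bar\chi^2$. In particular, $\mathbb E_{\mathbb P}U=1$.

For any $\phi(x)$ and $\psi(y)$, we have $\mathbb E_P[\xi\phi\psi]=\mathbb E_P[\phi\psi]-\mathbb E_Q[\phi\psi]$. This vanishes if $\phi=1$, and it equals $\mathbb E_P[\phi\psi]$ if $\phi$ is centered. Hence, for $|H_1|\le D$, Möbius inversion gives
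$$\mathbb E_{\mathbb P}[U\Phi_{H_1,H_2}]=\Big(\sum_{H\subseteq H_1}u_H\Big)\mathbb E_{\mathbb P}\Phi_{H_1,H_2}=\mathbf 1\{H_1\text{ sparse}\}\,\mathbb E_{\mathbb P}\Phi_{H_1,H_2}. \tag{7}$$

*The variance of $U$.* Suppose an edge of $H$ lies in no minimal non-sparse subset of $H$. Adding or deleting that edge pairs the summands of $u_H$ with opposite signs, so $u_H=0$. Thus every nonempty $H$ with $u_H\ne0$ is a union of minimal non-sparse sets.

A minimal non-sparse set $M$ has $\omega(M)>0$, and its proper subsets have $\omega\le0$. Also
$$\omega(H\cup M)\ge\omega(H)+\omega(M)-\omega(H\cap M).$$
By induction, every such union has $\omega>0$.

Since $|u_H|\le2^{|H|}$, the sets with $v$ vertices and $m$ edges, where $(1+\theta)v<m\le D$, contribute to $\operatorname{Var}U$ at most
$$\Big(\frac{\mathrm en}v\Big)^v\Big(\frac{\mathrm ev}2\Big)^m\Big(\frac{4\lambda}n\Big)^m\le(15\lambda)^mn^{-(m-v)/2}\le2^{-m}n^{-1/4}.$$
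The last step uses $m-v\ge\max(1,\theta m/2)$. Summing over $v<m$ and over $m$ gives $\operatorname{Var}U\le2n^{-1/4}$.

*The weight of sparse graphs.* A connected sparse graph on $j+1$ vertices is a spanning tree plus at most $1+\theta(j+1)$ edges. The classes with $c$ extra edges have total weight at most $R_j\big((j+1)^2\chi^2\big)^c$. Proposition 1 gives $\chi^2\le1/\mathrm e$ and $R_j\le18(1-\delta)^j$. So the connected sparse classes with at most $D$ edges have total weight at most
$$\sum_{j\le D}36(1-\delta)^j(j+1)^2(D+1)^{2\theta(j+1)}=O_\delta(1).$$
Each such class has weight $w\le1/2$. A general sparse graph is a multiset of connected ones. The total weight of sparse classes with at most $D$ edges is therefore at most
$$\prod(1-w)^{-1}\le\exp\Big(2\sum w\Big)=O_\delta(1).$$

By (6), (7) and Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P}[Uf]-\mathbb E_{\mathbb Q}f|\le O_\delta(1)\,\mathrm{sd}_{\mathbb Q}(f).$$
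Finally, $|\mathbb E_{\mathbb P}[Uf]-\mathbb E_{\mathbb P}f|\le\sqrt{\operatorname{Var}U}\,\mathrm{sd}_{\mathbb P}(f)$. Adding the two bounds proves ii). ∎
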